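# The Exact Value of a Client Schedule in Federated Learning with Unequal Dataset Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client scheduling rules for federated learning (FL) over wireless networks are usually derived from an upper bound on the training gap of one particular method. In this article we ask for the smallest gap that any method can guarantee under a given schedule, and for the way upload frequencies should depend on dataset sizes. We consider regularized smooth convex losses and zero-respecting protocols with unlimited local computation. First, for every fixed schedule and every training duration, we show that the minimax error is exactly the reciprocal of the value of an explicit concave program. Round robin is optimal for equal sizes. With many unequal clients, the optimal frequency grows at most as the cube root of the dataset size. Then, we determine the exact optimal convergence exponent of memoryless random scheduling for any number of clients, any sizes and any regularization. Its unique optimal probabilities follow a corrected square-root law. Under weak regularization, no scheduler improves this exponent by more than a factor of two, whatever it knows about channels or data.

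## I. Introduction

Federated learning (FL) trains a shared model while the data stay with the clients. Over wireless links only a few clients can upload at a time, so the server must decide whom to hear and in what order. Wadu, Samarakoon and Bennis [1] approach this decision by bounding the gap between a dual FL method [2] and centralized training. Their bound depends on the schedule through the volume of scheduled data. It leads to a quantity-aware rule that favors large datasets, which they test with Zipf-distributed sizes.

Volume alone cannot determine the gap, since a schedule may collect all of it from one client. This raises the question studied here: *given the dataset sizes, what is a schedule worth when the training method is the best possible one, and how quantity-aware should a scheduler be?*

Existing analyses either fix the method or give the order of the complexity. In [3], random, round-robin and proportionally fair scheduling are compared for a dual method, and in [4] clients are selected by the age of their updates. In [5], round lower bounds are proved under full participation. In [6], it is shown that $K$ equally smooth components with condition number $\kappa$ need on the order of $K\sqrt\kappa$ deterministic, or $\sqrt{K\kappa}$ randomized, proximal queries per constant-factor error reduction when $\kappa$ is large. In [7], a logarithmic speed-up is found for $K\gg\kappa$.

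Sampling by square roots of smoothness constants is known from accelerated coordinate descent [8]. The sharpest guarantee of this kind that we know is that of [9]. For components with normalized smoothness $L_k$, it gives contraction factors arbitrarily close to
$$1-\frac{2}{\sum_k\big(1+\sqrt{1+L_k}\big)}.\tag{1}$$
A related method for uniform sampling is Point-SAGA [10]. For equal $L_k$, the lower bound of [11] for independently sampled gradients differs from (1) in the exponent by a factor that tends to two. Exact minimax values are known for a single smooth strongly convex function [12], [13] and for a single fixed-point map [14]. We know of no such result for many clients.

The main contributions of this work are:

1. The exact minimax error of every fixed schedule, for all dataset sizes and all durations (Theorem 1).
2. The best fixed schedules, including a closed form for equal sizes, a cube-root law for many unequal clients, and the sharp exponent for Zipf sizes (Theorem 2).
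3. The exact optimal exponent of memoryless scheduling, which improves on (1) and has a matching converse, together with a bound for all schedulers (Theorem 3).

Weighting interpolation inequalities, and reading a hard instance from the multipliers, comes from performance estimation [15], [12], [13]. Instances that reveal their coordinates gradually are also classical [16], [5], [6]. The new ingredients are a closed-form constraint that couples the clients' weights, and a hard instance built on the tree of all upload orders.

The rest of this paper is organized as follows. Section II gives the model, Section III states the results, and Section IV evaluates them numerically. Section V concludes, and the proofs are in the Appendix.

## II. System Model and Problem Formulation

Consider a server and $K\ge2$ clients. Client $k$ holds $D_k>0$ samples, $D=\sum_kD_k$, and $\ell_k=D_k/D$ is its share of the data.

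### A. Scheduling and channel uncertainty

In slot $t=1,\dots,T$, at most one client $k_t$ uploads successfully. The downlink is free, so every client knows all earlier uploads. We distinguish three kinds of schedulers.

- A **fixed schedule** is a sequence $k_1,\dots,k_T$ chosen in advance. Over unreliable links it is implemented by retransmission, and $T$ counts successful uploads.
- A **memoryless scheduler** delivers client $k$ with probability $p_k$ in each slot, independently of the data and of other slots. The slot is lost with probability $1-\sum_kp_k$. Random selection is memoryless. So is any stationary rule based on the current channels and computing powers, if these are i.i.d. over slots.
- A **general scheduler** may use any information, including the data and future channels.

### B. Model training using FL

The goal is to minimize the average sample loss plus the regularizer $\frac\xi2\|w\|^2$ over $w\in\mathbb R^n$. Each sample loss is convex with a $\xi\kappa$-Lipschitz gradient, so large $\kappa$ means weak regularization. After division by $\xi$, the objective is
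$$F(w)=\tfrac12\|w\|^2+\sum_kf_k(w).\tag{2}$$
Here $f_k$ is convex, and its gradient has Lipschitz constant
$$L_k=\kappa\ell_k,\qquad \textstyle\sum_kL_k=\kappa .$$
An *instance* is any such family $(f_k)$ in any dimension $n$.

Let $w^\star$ be the centralized solution and $g_k^\star=\nabla f_k(w^\star)$ the optimal dual variables, so that $w^\star=-\sum_kg_k^\star$. Training starts from zero, at the primal–dual distance $R$ given by
$$R^2=\|w^\star\|^2+\sum_k\|g_k^\star\|^2/L_k.\tag{3}$$
For nonnegative losses $\|\nabla f_k\|^2\le2L_kf_k$, and hence $R^2\le2F(0)$.

An upload may contain any number of vectors, and local computation is unlimited. As in [5] and [11], the converses use a structural assumption. We take it in the *zero-respecting* form of [17], and need it only for quadratic losses $f_k(w)=\frac12w^\top H_kw+b_k^\top w$:

> If a coordinate subspace contains $b_k$ and all earlier uploads and is invariant under $H_k$, then it contains the upload of client $k$. The output lies in every coordinate subspace that contains all uploads.

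This allows any number of local gradient, proximal, Newton or exact dual steps, as well as momentum and sparsification. All protocols below are of this type.

### C. Problem formulation

The value of a scheduler is
$$\varepsilon(T)=\inf_{\text{protocols}}\ \sup_{\text{instances with }R\le1}\mathbb E\|\hat w-w^\star\|^2,\tag{4}$$
where $\hat w$ is the output after $T$ slots. Its *exponent* is $\limsup_T-\frac1T\log\varepsilon(T)$. The training-loss gap $F(\hat w)-F(w^\star)$ has the same exponent, because it lies between $\frac12\|\hat w-w^\star\|^2$ and $\frac{1+\kappa}2\|\hat w-w^\star\|^2$. We want to compute (4) and optimize it over schedulers.

## III. Optimal Client Scheduling via a Weighted Dual Formulation

### A. Decoupling the training gap over clients

The server keeps dual estimates $g=(g_1,\dots,g_K)$, initially zero, and the model $\hat w=-\sum_kg_k$. Give each client a weight $v_k>0$, and measure an error $x=(x_1,\dots,x_K)$ by
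$$Q_v(x)=\sum_kv_k\Big\langle x_k,\ \frac{x_k}{L_k}+\sum_jx_j\Big\rangle .$$
Then $Q_{\mathbf 1}(g^\star)=R^2$. With unit vectors $e_k$ and $n_k=\mathbf 1+e_k/L_k$, the $K\times K$ matrix of this form is
$$M_v=\tfrac12\sum_kv_k(e_kn_k^\top+n_ke_k^\top).$$
Its definiteness is decided by the function
$$\Gamma(v)=\frac14\left[\frac{(2+\kappa)^2}{\sum_kL_k/v_k}-\sum_kL_kv_k\right].\tag{5}$$

**Lemma 1.** *The function $\Gamma$ is concave, $\Gamma(\mathbf 1)=1+1/\kappa$, and $Q_v(x)\ge\Gamma(v)\|\sum_kx_k\|^2$ for all $x$. Moreover, $M_v\succeq0$ if $\Gamma(v)\ge0$, and $M_v\succ0$ if $\Gamma(v)>0$.*

*Proof:* See Appendix A.

Algorithm 1 uses one upload to raise the weight of the uploading client without increasing the weighted error.

---

**Algorithm 1: One upload of weighted dual FL**

**Input:** estimates $g$, client $k$, weights $v$ and $v'=v+\alpha e_k$.

1. Set $P=M_{v'}^{-1}$, $\tau=\sqrt{n_k^\top Pn_k/e_k^\top Pe_k}$ and $\gamma=\tau-1/L_k$.
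2. Client $k$ computes $u=\arg\min_{u'}\ \gamma f_k(u')+\frac12\|u'-\hat w-\gamma g_k\|^2$.
3. Client $k$ uploads $\delta=\nabla f_k(u)-g_k$.
4. The server sets $h=\frac\alpha2P(n_k+\tau e_k)$ and $g_j'=g_j+h_j\delta$ for all $j$.

**Output:** $g'$ and $\hat w'=-\sum_jg'_j$.

---

The local problem is strongly convex because $\gamma>-1/L_k$. Replacing the coefficients by $\gamma=1$ and $h=e_k$ gives exact dual block ascent, the method underlying [1].

**Lemma 2.** *If $\alpha\ge0$, $\Gamma(v)\ge0$ and $\Gamma(v')>0$, then on every instance*
$$Q_{v'}(g^\star-g')\le Q_v(g^\star-g).$$

*Proof:* See Appendix A.

### B. Fixed schedules

The first result says that repeated use of Lemma 2 loses nothing.

**Theorem 1.** *For every fixed schedule $k_1,\dots,k_T$, we have $\varepsilon(T)=1/\Gamma^\star$, where $\Gamma^\star$ is the value of the concave program*
$$\begin{aligned}\underset{\alpha_1,\dots,\alpha_T\ge0}{\text{maximize}}\quad&\Gamma(v(T))\\ \text{subject to}\quad&v(t)=\mathbf 1+\textstyle\sum_{s\le t}\alpha_se_{k_s},\qquad\Gamma(v(t))\ge0\quad\forall t.\end{aligned}\tag{6}$$
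*The lower bound is attained by quadratic losses in dimension $T$.*

*Proof:* See Appendix C.

Call $z_k=\log v_k$ the *level* of client $k$. The constraint $\Gamma(v)\ge0$ then reads
$$G(z):=\sum_{k,j}\ell_k\ell_j\cosh(z_k-z_j)\le(1+2/\kappa)^2.\tag{7}$$
A client can raise its level only when it uploads, and (7) keeps the levels close together. The exponent is the greatest speed at which the whole group can advance. Dataset sizes therefore act as costs of being out of step, and a single neglected client stops all progress.

Let $E_{\rm fix}$ be the supremum of the exponents of infinite fixed schedules.

**Theorem 2.**

*(a) For equal dataset sizes, round robin attains $E_{\rm fix}$, which is the positive solution $E$ of*
$$\sinh(KE/2)=K(1+2/\kappa)\sinh(E/2).\tag{8}$$

*(b) For arbitrary sizes, let $r_1,\dots,r_K,\nu>0$ be the unique solution of*
$$L_k(r_k\cosh r_k-\sinh r_k)=\nu\quad\forall k,\qquad\sum_kL_k\Big(\frac{\sinh r_k}{r_k}-1\Big)=2.\tag{9}$$
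*Put $N=\sum_k1/(2r_k)$ and $\omega=\max_kL_k\sinh^2(r_k/2)$. If $\omega\le1$, then*
$$(1-\omega/2)N\le1/E_{\rm fix}\le(1+13\sqrt\omega)N.$$
*The right-hand bound is achieved with upload frequencies proportional to $1/r_k$, up to a factor $1+\sqrt\omega$.*

*(c) For Zipf sizes $D_k\propto k^{-\sigma}$, with $\sigma>1$ and $\kappa$ fixed and $K\to\infty$,*
$$E_{\rm fix}=\big(2(\sigma-1)+o(1)\big)\frac{\log K}{K}.$$

*Proof:* See Appendix D.

The series $r\cosh r-\sinh r=r^3/3+\cdots$ has nonnegative coefficients. Hence, in (9), a client with $m>1$ times as much data as another uploads at most $m^{1/3}$ times as often. When $L_k\ll\nu$ the dependence is only logarithmic, since $r_k\sim\log(\nu/L_k)$. As $\kappa\to\infty$, (9) gives the cube-root law
$$\frac1{r_k}\propto D_k^{1/3},\qquad N\sim\sqrt{\frac\kappa{48}}\Big(\sum_k\ell_k^{1/3}\Big)^{3/2},\qquad\omega\to\frac{3\max_kD_k^{1/3}}{\sum_kD_k^{1/3}}.$$
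This law is asymptotically exact whenever no client takes a noticeable share of the slots.

### C. Memoryless and general schedulers

Define
$$\lambda_k=\frac12\left(1+\sqrt{1+\frac{L_k(\kappa-L_k)}{1+\kappa}}\right).\tag{10}$$

**Theorem 3.** *There is a constant $c>0$, depending only on $L_1,\dots,L_K$, such that the following hold for all $T$.*

*(a) Every memoryless scheduler with positive probabilities satisfies*
$$c\left(1-\frac{\sum_k\lambda_k}{\sum_k\lambda_k^2/p_k}\right)^{T}\le\varepsilon(T)\le\Big(1-\min_k\frac{p_k}{\lambda_k}\Big)^T.\tag{11}$$
*If some $p_k=0$, then $\varepsilon(T)\ge c$.*

*(b) Among memoryless schedulers with success probability $\sum_kp_k=q>0$, the exponent is maximized uniquely by $p_k\propto\lambda_k$. The optimal contraction factor per slot is exactly*
$$1-\frac{q}{\sum_k\lambda_k}.\tag{12}$$

*(c) Every general scheduler satisfies*
$$\varepsilon(T)\ge c\,\exp\left(-\frac{2T}{\sum_k\sqrt{\lambda_k(\lambda_k-1)}}\right).$$

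*Proof:* See Appendix E.

The converse has a simple description. A token sits at one client. When that client $k$ uploads, the token dies with probability $1/\lambda_k$. Otherwise it moves to another client, chosen in proportion to dataset size. Under any schedule, the worst-case error is at least a constant times the probability that the token is still alive.

If protocols output dual estimates and the error is measured by $Q_{\mathbf 1}(g^\star-g)$, as $R^2$ is, the proof gives (11) with $c=1$. For the optimal probabilities, the minimax error is then the $T$-th power of (12) for every $T$.

### D. Convergence, optimality, and complexity

*Quantity awareness.* As $\kappa\to\infty$, the optimal probabilities become proportional to $\sqrt{D_k(D-D_k)}$. Strict priority to large datasets can be far worse. Suppose each client is available independently with probability $a\in(0,1)$ and the largest available one is served. Then the smallest client has $p_K=a(1-a)^{K-1}$, and by (11) the exponent is exponentially small in $K$.

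*Unbalanced data.* Each $\lambda_k$ is the same strictly concave function of $\ell_k$. Moving samples from a smaller client to a larger one therefore strictly improves (12). This agrees with the benefit of unbalanced datasets observed in the simulations of [1].

*Optimality.* For $q=1$, (12) is strictly smaller than (1), and the two exponents agree asymptotically when $\kappa\to\infty$ and $\max_k\ell_k\to0$. In that regime, Theorem 3 thus also proves that the method of [9] is optimal under memoryless sampling, including its constant. As $\kappa\to\infty$ with the shares fixed, the exponent in Theorem 3(c) is asymptotically twice that of (12) with $q=1$.

*Complexity.* A slot of Algorithm 1 uses one local solve, one uploaded vector and $K$ vector updates at the server. Its coefficients depend only on the sizes, $\kappa$ and the scheduler.

*Limitations.* We do not determine the exact optimum over random schedulers with memory. The converses also cover $B$ parallel resource blocks, counted as $B$ slots, but the matching algorithm is sequential. All results are worst-case statements for convex losses and zero-respecting protocols.

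## IV. Numerical Results

The values below are evaluations of the closed forms, with no lost slots and $\kappa\to\infty$. Table I lists the number of uploads per factor $e$ of error reduction, divided by $\sqrt\kappa$, for equal sizes.

**Table I: Normalized upload cost**

| Scheduler | Formula | $K=2$ | $K=10$ | $K=11$ | $K=100$ |
|---|---|---|---|---|---|
| Best fixed (round robin) | $\sqrt{(K^2-1)/48}$ | 0.25 | 1.44 | 1.58 | 14.43 |
| Best memoryless | $\sqrt{K-1}/2$ | 0.50 | 1.50 | 1.58 | 4.97 |
| Lower bound for all | $\sqrt{K-1}/4$ | 0.25 | 0.75 | 0.79 | 2.49 |

Round robin is faster than every memoryless rule for $K\le10$. The two tie at $K=11$, and random selection beats every fixed schedule for $K\ge12$. The column $K=2$ shows that the factor two in Theorem 3(c) cannot be lowered in general.

For $K=10$ and Zipf parameter $\sigma=1$, close to the setting of [1], the largest and smallest clients hold $34.1\%$ and $3.4\%$ of the data. The optimal memoryless rule gives them $17.4\%$ and $6.7\%$ of the slots. Its cost is $1.36$, against $1.50$ for balanced data.

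## V. Conclusion

The worst-case value of any fixed client schedule is given exactly by the concave program (6), and the best memoryless scheduler has the closed form (12). Both favor large datasets only mildly: under weak regularization, by a cube root for fixed schedules with many clients and by a square root for memoryless ones. The exact optimum over random schedulers with memory remains open, as does the exact value with parallel uploads.

## Appendix

### A. Proofs of Lemmas 1 and 2

For positive $v$, define
$$\mu(v)=\frac{2+\kappa}{\sum_jL_j/v_j},\qquad\phi_k(v)=\frac{L_k}2\Big(1-\frac{\mu(v)}{v_k}\Big),\qquad d_k(v)=\frac{L_k}4\Big(\frac{\mu(v)^2}{v_k^2}-1\Big).$$
Direct computation gives
$$\sum_k\phi_k=-1,\qquad\frac{\phi_k^2}{L_k}-\phi_k=d_k=\frac{\partial\Gamma}{\partial v_k},\qquad\sum_kv_kd_k=\Gamma.\tag{13}$$

*Lemma 1.* For scalars $x_k$ with $\sum_kx_k=-1$, we have $Q_v(x)=\sum_kv_k(x_k^2/L_k-x_k)$. The right side is strictly convex, and all its partial derivatives equal $-\mu(v)$ at $x=\phi(v)$. Its minimum on this hyperplane is therefore $\Gamma(v)$, by (13). So $\Gamma$ is a minimum of linear functions of $v$ and is concave.

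If $\sum_kx_k=0$ and $x\ne0$, then $Q_v(x)=\sum_kv_kx_k^2/L_k>0$. Homogeneity now gives the inequality and the definiteness claims for scalars. The vector case follows by summing over coordinates, and $\Gamma(\mathbf 1)$ is read from (5). ∎

*Lemma 2.* Put $x=g^\star-g$ and $y=x_k/L_k+\sum_jx_j$. The local solution satisfies $u=\hat w-\gamma\delta$, so
$$g_k^\star-\nabla f_k(u)=x_k-\delta,\qquad w^\star-u=-\textstyle\sum_jx_j+\gamma\delta.$$
A convex $f$ with $L$-Lipschitz gradient satisfies $\|\nabla f(a)-\nabla f(b)\|^2\le L\langle\nabla f(a)-\nabla f(b),a-b\rangle$ [16, Theorem 2.1.5]. At $w^\star$ and $u$, this reads
$$I:=\langle x_k-\delta,\ y-\tau\delta\rangle\le0.$$
We have $Q_{v'}(x)=Q_v(x)+\alpha\langle x_k,y\rangle$ and $M_{v'}h=\frac\alpha2(n_k+\tau e_k)$. Expanding the square gives
$$Q_{v'}(g^\star-g')=Q_v(x)+\alpha I+\big(h^\top M_{v'}h-\alpha\tau\big)\|\delta\|^2.$$

It remains to show that $h^\top M_{v'}h\le\alpha\tau$. Let $\zeta=P(n_k+\tau e_k)$ and $\beta=e_k^\top\zeta$. The choice of $\tau$ gives $n_k^\top\zeta=\tau\beta$, and hence $\zeta^\top M_{v'}\zeta=2\tau\beta$. By Lemma 1,
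$$0\le\zeta^\top M_v\zeta=2\tau\beta-\alpha\tau\beta^2 .$$
Thus $\alpha\beta\le2$, and $h^\top M_{v'}h=\alpha^2\tau\beta/2\le\alpha\tau$. ∎

### B. A family of hard instances

**Lemma 3.** *Let $J$ be a finite set, with a number $a_j\ge0$ and a positive weight vector $v^j$ for each $j\in J$. For each client $k$, let $J$ be partitioned into a possibly empty free set $J_k$ and blocks $I$ that satisfy*
$$\sum_{j\in I}a_jd_k(v^j)\le0.\tag{14}$$
*Then there is a quadratic instance on $\mathbb R^J$ with the following properties.*

1. *The solution is $w_j^\star=\sqrt{a_j}$, and coordinate $j$ contributes $a_j\sum_kd_k(v^j)$ to $R^2$.*
2. *Suppose $V_1\subseteq\dots\subseteq V_T\subseteq J$, and each $V_t$ contains $J_{k_t}$ and splits no block of client $k_t$. Then the output of every protocol is supported on $V_T$.*

*Proof.* Put $w_j^\star=\sqrt{a_j}$ and $g^\star_{k,j}=\sqrt{a_j}\,\phi_k(v^j)$. Let $w$ and $g$ be the restrictions of $w^\star$ and $g_k^\star$ to a block of client $k$. By (13), condition (14) says that $\|g\|^2\le L_k\langle g,w\rangle$.

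On this block, define $H_k=gg^\top/\langle g,w\rangle$, or $H_k=0$ if $g=0$. Then $0\preceq H_k\preceq L_k\,\mathrm{Id}$ and $H_kw=g$. On $J_k$, let $H_k=0$. Let $b_k$ equal $g_k^\star$ on $J_k$ and zero elsewhere.

Now $\nabla f_k(w^\star)=g_k^\star$, and $w^\star+\sum_kg_k^\star=0$ by (13). So $w^\star$ minimizes $F$. The formula for $R^2=Q_{\mathbf 1}(g^\star)$ also follows from (13).

The subspace $\mathbb R^{V_t}$ contains $b_{k_t}$ and is invariant under $H_{k_t}$. Property 2 follows by induction on $t$. ∎

### C. Proof of Theorem 1

By (7), the ratios $v_k/v_j$ are bounded on the feasible set of (6). Each slot changes only one of the $K\ge2$ weights, so the feasible set is compact. Let $(\alpha_t)$ be optimal, with weights $v(t)$. Then $\Gamma^\star\ge\Gamma(\mathbf 1)>0$.

*Achievability.* For $\eta\in(0,1)$, run Algorithm 1 with the weights $(1-\eta)v(t)+\eta\mathbf 1$. By concavity, $\Gamma$ is positive along this path and is at least $(1-\eta)\Gamma^\star$ at its end. Lemmas 1 and 2 give
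$$(1-\eta)\Gamma^\star\|\hat w-w^\star\|^2\le Q_{\mathbf 1}(g^\star)=R^2 .$$
Letting $\eta\to0$ yields $\varepsilon(T)\le1/\Gamma^\star$.

*Converse.* Slater's condition holds because $\Gamma(\mathbf 1)>0$, and the constraint at $t=T$ is inactive. Put $a_T=1$. The Karush–Kuhn–Tucker conditions give $a_1,\dots,a_{T-1}\ge0$ with $a_t\Gamma(v(t))=0$ for $t<T$, and
$$U_s:=\sum_{t\ge s}a_t\,d_{k_s}(v(t))\le0,\qquad\alpha_sU_s=0\qquad\forall s.\tag{15}$$

Take $J=\{1,\dots,T\}$ and $v^t=v(t)$. Suppose client $k$ uploads in slots $s_1<\dots<s_m$, and set $s_{m+1}=T+1$. Its free set is $[1,s_1)$ and its blocks are $I_i=[s_i,s_{i+1})$. The weight $v_k(t)$ is constant on each block.

We verify (14). Suppose the sum over some $I_i$ is positive. Then $\mu(v(t))>v_k(t)$ for some $t\in I_i$. Let $I_i,\dots,I_j$ be the longest run of blocks, starting at $I_i$, on which $v_k$ keeps the same value. Since $\mu(v(t))$ is nondecreasing in $t$, we have $d_k(v(t))>0$ throughout $I_{i+1},\dots,I_j$.

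The sum over all slots after $I_j$ is zero. Indeed, either there are no such slots, or $\alpha_{s_{j+1}}>0$ and (15) applies. Hence $U_{s_i}>0$, which contradicts (15). This proves (14).

Apply Lemma 3 with $V_t=\{1,\dots,t-1\}$. This is allowed because a block of client $k_t$ begins at $t$. The last coordinate of $\hat w$ is then zero, so $\|\hat w-w^\star\|^2\ge a_T=1$. By (13) and (15),
$$\Gamma^\star=\sum_ta_t\Gamma(v(t))=\sum_{t,k}a_tv_k(t)d_k(v(t))=R^2+\sum_s\alpha_sU_s=R^2 .$$
Dividing all $a_t$ by $\Gamma^\star$ gives $\varepsilon(T)\ge1/\Gamma^\star$. ∎

### D. Proof of Theorem 2

*Reduction to levels.* Call $z(0)=0,z(1),\dots$ a *feasible path* if it satisfies (7) and slot $t$ can only raise coordinate $k_t$. By (7), its coordinates differ by at most a constant. By (5),
$$\log\Gamma(e^{z})\le\min_kz_k+O(1).$$
Conversely, $G$ is convex with $G(0)=1$, and
$$\Gamma(e^z)=\frac{\kappa^2\big[(1+2/\kappa)^2-G(z)\big]}{4\sum_kL_ke^{-z_k}} .$$
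So the path $(1-\eta)z$ is also feasible, and $\Gamma(e^{(1-\eta)z})\ge\eta\,e^{(1-\eta)\min_kz_k}$. By Theorem 1, it suffices to determine how fast a feasible path can advance.

Let $\psi(u)=\sinh^2(u/2)$. Minimizing over $m$ shows that (7) is equivalent to
$$\sum_kL_k\psi(z_k-m)\le1\quad\text{for some }m.\tag{16}$$
The minimizer is $m=\frac12\log\big(\sum_kL_ke^{z_k}/\sum_kL_ke^{-z_k}\big)$. Along a feasible path, its values $m_t$ are nondecreasing, start at $0$, and lie between the smallest and largest level. We use two consequences.

**(N)** Let $X_k$ be the set of levels visited by client $k$, so that $\sum_k|X_k|\le T+K$. For $m\in[m_{t-1},m_t]$,
$$\sum_{k\ne k_t}L_k\psi(\operatorname{dist}(m,X_k))\le1 .$$
Indeed, $\sum_{k\ne k_t}L_k\psi(z_k(t)-m)$ is convex in $m$ and is at most $1$ at both endpoints.

**(S)** Suppose that two-sided arithmetic progressions $X_k$ with steps $2\rho_k$ satisfy $\sum_kL_k\psi(\operatorname{dist}(m,X_k))\le1$ for all real $m$. Then $1/E_{\rm fix}\le\sum_k1/(2\rho_k)$.

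To prove (S), let $z_k$ be the point of $X_k$ nearest to $m$. Increase $m$, and schedule client $k$ whenever $z_k$ jumps, breaking ties arbitrarily. Every configuration satisfies (16). Replacing each $z_k$ by $\max(z_k,0)$ preserves (7) and makes the path start at $0$. It uses $\sum_k1/(2\rho_k)$ uploads per unit of level.

*Part (a).* Sort the levels as $z_{(1)}\le\dots\le z_{(K)}$. One coordinate changes per slot, so $z_{(i)}(t)\le z_{(i+1)}(t-1)$. Summing over $t$ gives
$$\frac1T\sum_{t=0}^{T-1}\big(z_{(i+1)}(t)-z_{(i)}(t)\big)\ge\frac{z_{(i)}(T)}T\ge\frac{\min_kz_k(T)}T=:E.$$
For equal sizes, $G$ is convex and symmetric, so the time average of the sorted vectors satisfies (7). Since $G$ increases with the gaps between sorted levels, an arithmetic progression with step $E$ also satisfies (7). For this progression,
$$G=\left(\frac{\sinh(KE/2)}{K\sinh(E/2)}\right)^2 .$$
Hence $E$ is at most the solution of (8). Round robin attains that speed by raising client $k_t$ to level $tE$, with $E$ the solution of (8).

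*Part (b).* The first equation in (9) makes each $r_k$ an increasing bijection of $\nu\in(0,\infty)$ onto $(0,\infty)$. The second equation then determines $\nu$.

Let $\bar\psi(r)=\frac12(\sinh r/r-1)$, the mean of $\psi$ on $[-r,r]$. The power series of $\psi$ shows that $\bar\psi\le\psi/3$, and that $\psi(su)\le s^2\psi(u)$ for $s\in[0,1]$. Equations (9) read
$$L_k\big(\psi(r_k)-\bar\psi(r_k)\big)=\frac{\nu}{2r_k},\qquad\sum_kL_k\bar\psi(r_k)=1.$$
Consequently,
$$\frac{\nu}{2r_k}\le L_k\psi(r_k)\le\frac{3\nu}{4r_k},\qquad\sum_kL_k\psi(r_k)=1+\nu N,\qquad\nu N\ge2.\tag{17}$$

For the converse, (N) gives, for every $m\in[0,m_T]$,
$$\sum_kL_k\min\{\psi(\operatorname{dist}(m,X_k)),\psi(r_k)\}\le1+\omega .$$
Integrate over $m$. Compared with the constant $L_k\psi(r_k)$, each point of $X_k$ lowers the integral of the $k$-th term by at most $2r_kL_k(\psi(r_k)-\bar\psi(r_k))=\nu$. Thus
$$(1+\nu N)m_T-\nu(T+K)\le(1+\omega)m_T .$$
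Since $\nu N\ge2$, this gives $(1-\omega/2)Nm_T\le T+K$.

For achievability, put $\eta=\sqrt\omega$. Round each $r_k$ down to an integer power of $1+\eta$, and group the clients by their rounded value $\rho$. For each group, divide the circle $\mathbb R/2\rho\mathbb Z$ into arcs with lengths proportional to the $L_k$. Let $X_k$ be the progression that represents one point of the arc of client $k$.

On this circle, $\psi(\operatorname{dist}(m,\cdot))$ has mean $\bar\psi(\rho)$ and total variation $2\psi(\rho)$. Compare its value at each chosen point with its mean on the corresponding arc. With sums and maximum taken over the group, this gives
$$\sum_kL_k\psi(\operatorname{dist}(m,X_k))\le\sum_kL_k\bar\psi(\rho)+2\psi(\rho)\max_kL_k\le\sum_kL_k\bar\psi(r_k)+\frac{3\nu}{2\rho}.$$
The last terms are dominated by a geometric series over the groups. By (17), their total is at most
$$\frac{3\nu}{2\min_kr_k}\cdot\frac{(1+\eta)^2}{\eta}\le\frac{12\omega}\eta=12\eta .$$
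Scale all progressions by $(1+12\eta)^{-1/2}$. Then (S) applies, and
$$1/E_{\rm fix}\le(1+\eta)(1+6\eta)N\le(1+13\eta)N.$$

*Part (c).* Choose $\rho_k$ by $L_k\psi(\rho_k)=\frac12(\ell_k+1/K)$. Then (S) applies with arbitrary offsets. All $\rho_k$ are bounded below by a positive constant, and $\rho_k=(\sigma-1+o(1))\log K$ uniformly for $k\ge K/\log^2K$. Hence
$$\sum_k\frac1{2\rho_k}=\frac{(1+o(1))K}{2(\sigma-1)\log K}.$$

Conversely, fix $\eta\in(0,1)$ and define $r$ by $\psi(r)=1/(\eta KL_K)$, so that $r=(\sigma-1)\log K+O(1)$. By (N), every $m\in[0,m_T]$ is within distance $r$ of $X_k$ for at least $(1-\eta)K-1$ clients. Integration gives
$$\big((1-\eta)K-1\big)m_T\le2r(T+K).$$
Let $T\to\infty$, then $K\to\infty$, and finally $\eta\to0$. ∎

### E. Proof of Theorem 3

Put $\theta_k=1/\lambda_k\in(0,1)$, $\beta_k=\sqrt{L_k(\kappa-L_k)}$ and $v^{[k]}=\mathbf 1-\theta_ke_k$. By (10),
$$\beta_k^2=4(1+\kappa)\lambda_k(\lambda_k-1).\tag{18}$$
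At $v=v^{[k]}$, therefore,
$$\Big(\sum_jL_jv_j\Big)\Big(\sum_j\frac{L_j}{v_j}\Big)=\kappa^2+\frac{\theta_k^2}{1-\theta_k}\beta_k^2=(2+\kappa)^2 ,$$
which means that $\Gamma(v^{[k]})=0$.

*Achievability.* Let $\rho=\min_kp_k\theta_k$. When client $k$ uploads, run Algorithm 1 with $v'=\mathbf 1$ and $\alpha=\rho/p_k\le\theta_k$. Concavity gives $\Gamma(\mathbf 1-\alpha e_k)\ge0$. With $x=g^\star-g$, Lemma 2 yields
$$\mathbb E\big[Q_{\mathbf 1}(g^\star-g')\mid g\big]\le Q_{\mathbf 1}(x)-\rho\sum_k\Big\langle x_k,\frac{x_k}{L_k}+\sum_jx_j\Big\rangle=(1-\rho)Q_{\mathbf 1}(x).$$
Together with Lemma 1, this proves the upper bound in (11).

*The token instance.* At $v^{[k]}$, the ratios $d_j/L_j$ are equal for all $j\ne k$, and $d_k/L_k$ is strictly larger. Since $\sum_jv_jd_j=0$, it follows that $\Delta_k:=d_k(v^{[k]})>0$ and
$$d_j(v^{[k]})=-\pi_{kj}\Delta_k,\qquad\pi_{kj}:=\frac{(1-\theta_k)L_j}{\kappa-L_k}\qquad(j\ne k).$$
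Set $\pi_{kk}=0$. Then $\pi$ is the substochastic transition matrix of the token in Section III-C.

Fix an initial distribution $y$ and a depth $h$. Let $J$ consist of all words $s=(s_1,\dots,s_m)$ of clients with $1\le m\le h$ and distinct consecutive letters. For a word $s$ ending in $k$, put
$$\Pi(s)=y_{s_1}\pi_{s_1s_2}\cdots\pi_{s_{m-1}s_m},\qquad v^s=v^{[k]},\qquad a_s=\Pi(s)/\Delta_k .$$
Then $a_sd_k(v^s)=\Pi(s)$, and $a_sd_j(v^s)=-\Pi(s)\pi_{kj}$ for $j\ne k$.

The free set of client $j$ is the one-letter word $(j)$. Each word $s$ that does not end in $j$ gives the block $\{s,sj\}$, or the block $\{s\}$ if $s$ has length $h$. The sum in (14) is zero on the pairs and nonpositive on the singletons, so Lemma 3 applies.

A word $s$ ending in $k$ contributes $\theta_k\Pi(s)$ to $R^2$. This is the probability that the token's full itinerary, up to its death, is $s$. In particular, $R\le1$.

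For any realized schedule, let $V_t$ be the set of words in $J$ that are subsequences of the uploads up to slot $t$. Suppose that $k_t=j$ and that $\{s,sj\}$ is a block of client $j$. Since $s$ does not end in $j$, we have $s\in V_t$ if and only if $sj\in V_t$. Also $(j)\in V_t$. By Lemma 3, the output is supported on $V_T$.

The token is dead after slot $T$ exactly when its itinerary is a subsequence of the schedule. Let $S_y$ be its survival probability under that schedule. The words outside $V_T$ then contribute at least $S_y-(1-\min_k\theta_k)^h$ to $R^2$. Since $(w_s^\star)^2=\Pi(s)/\Delta_k$,
$$\|\hat w-w^\star\|^2\ge c_0\Big(S_y-(1-\min_k\theta_k)^h\Big),\qquad c_0=\min_k\frac1{\theta_k\Delta_k}.\tag{19}$$
For the error $Q_{\mathbf 1}(g^\star-g)$, the same bound holds with $c_0=1$. The instance does not depend on the schedule, and we may let $h\to\infty$.

*Parts (a) and (b).* If $p_k=0$, a token started at $k$ never dies. Otherwise, its transition matrix per slot is
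$$A=\mathrm{Id}-\operatorname{diag}(p)(\mathrm{Id}-\pi).$$
This matrix is nonnegative. For the best starting client, $\mathbb E S_y$ is the largest row sum of the $T$-th power of $A$, which is at least the $T$-th power of the spectral radius.

By (18), for $j\ne k$,
$$\lambda_k^2\pi_{kj}=\frac{L_kL_j}{4(1+\kappa)} .$$
So $A$ is self-adjoint for the inner product with weights $\lambda_k^2/p_k$. Its Rayleigh quotient at $\mathbf 1$ is
$$1-\frac{\sum_k\lambda_k}{\sum_k\lambda_k^2/p_k}.$$
With (19), this proves the lower bound in (11).

By the Cauchy–Schwarz inequality, $\sum_k\lambda_k^2/p_k\ge(\sum_k\lambda_k)^2/q$, with equality only for $p_k\propto\lambda_k$. For that choice, both contraction factors in (11) equal (12). This proves (b).

*Part (c).* Fix any schedule, discard lost slots, and start the token from $y_k=\ell_k$. Consider a token that makes the same moves but never dies, and let $y(t)$ be its distribution. Let $x_t=y_{k_t}(t-1)$ be the probability that it moves in slot $t$.

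By $\log u\le\sqrt u-1/\sqrt u$ for $u\ge1$, and by (18),
$$-\log(1-\theta_k)\le\frac1{\sqrt{\lambda_k(\lambda_k-1)}}=\frac{2\sqrt{1+\kappa}}{\beta_k}.$$
The probability $S_y$ is the expected product of the factors $1-\theta_{k_t}$ over the slots in which the undying token moves. Jensen's inequality therefore gives
$$S_y\ge\exp\big(-2\sqrt{1+\kappa}\,Z\big),\qquad Z=\sum_tx_t/\beta_{k_t}.\tag{20}$$

To bound $Z$, put $\delta_t=x_t/(\kappa-L_{k_t})$ and $Y=1/\kappa+\sum_t\delta_t$. Slot $t$ empties client $k_t$ and adds $L_j\delta_t$ to every other client $j$. It changes $\sum_jy_j^2/L_j$ by $2\delta_t-\kappa x_t^2/\beta_{k_t}^2$. This sum starts at $1/\kappa$ and stays nonnegative, so
$$\sum_tx_t^2/\beta_{k_t}^2\le2Y/\kappa .$$
By the Cauchy–Schwarz inequality, $Z^2\le2TY/\kappa$.

Balancing inflow and outflow at client $k$ gives
$$\sum_{t:\,k_t=k}x_t=\frac{\beta_k^2}{\kappa}\Big(Y-\frac{y_k(T)}{L_k}\Big).$$
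With $W=\sum_k\beta_k$ and $L_{\min}=\min_kL_k$, it follows that $Z\ge\frac W\kappa(Y-1/L_{\min})$. Eliminating $Y$,
$$Z^2\le\frac{2T}WZ+\frac{2T}{\kappa L_{\min}},\qquad\text{so}\qquad Z\le\frac{2T}W+\frac{W}{\kappa L_{\min}}.$$
Insert this into (20) and (19), and use (18). The resulting bound holds for every realized schedule, and hence for every general scheduler. ∎
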